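# Sound and Complete Pareto Reward Comparison for Finite Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto-STARC, introduced by Panda and Skalse, is a pseudometric on vector rewards that vanishes exactly when two rewards order policies identically under Pareto dominance. It requires nonzero pointed objective cones. It bounds the loss of extreme objectives from above and gives no lower bound on any regret.

This paper removes these restrictions. Saturated Pareto-STARC is defined for every finite reward family and every norm. It keeps the exact zero set, the scalar reduction, the margin identity, and the improvement certificate. It also lies between the two-sided worst-case regret and twice that regret, in every environment and for any number of objectives. A logarithmic variant lowers the ratio to $1/\ln 2$, which is optimal. For the original extreme-ray loss on cones of pointedness at least $\nu$, the best ratio of any pseudometric is exactly $1/\nu$ in dimension three or more.

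We also determine the computational cost of completeness. With $k$ objectives and input length $N$, regret can be computed to relative error $\epsilon$ in deterministic time $(2/\epsilon)^{O(k)}\operatorname{poly}(N)$, with no policy enumeration or conditioning assumption. Under the Exponential Time Hypothesis, the exponential dependence on $k$ is necessary. Even with one state and pointed cones, it is NP-hard to distinguish regret at least $1-\xi$ from regret at most $2^{-N^{1-\xi}}$, for every fixed $\xi\in(0,1)$.

## 1 Introduction

### 1.1 The problem

A reward distance is *sound* if small distance forces small regret, and *complete* if small regret forces small distance. Scalar STARC metrics have both properties, and these properties determine them up to bilipschitz equivalence [Skalse et al., 2024].

Panda and Skalse [2026] carry part of this theory to Pareto dominance. Their main theorem (8.2) shows that the Hausdorff distance between the convex hulls of unit extreme objectives has the correct zero set on nonzero pointed cones. Their theorems 8.3, 8.5, 9.1, and 9.3 add a scalar reduction, a margin identity, a certificate, and soundness for extreme objectives. Their theorem 9.4 uses nested cones to rule out one-sided completeness. That example leaves the two-sided question open:

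> *Is there a distance on all vector rewards that is both sound and complete for two-sided Pareto regret, and how much computation does such a distance require?*

### 1.2 Main answer

Such a distance exists. It is obtained by using all normalized nonnegative combinations of the objectives in place of the extreme ones. It satisfies

$$\operatorname{Reg}(R,S)\le d_{\rm sat}(R,S)\le 2\operatorname{Reg}(R,S). \tag{1}$$

Up to polynomial factors, the cost of sound and complete comparison is $2^{\Theta(k)}$. The lower bound assumes the Exponential Time Hypothesis (ETH).

| Property | Pareto-STARC | Saturated Pareto-STARC |
|---|---|---|
| Domain | nonzero pointed cones | all finite families |
| Norm | Euclidean | arbitrary |
| Zero set, scalar reduction, margin certificate | yes | yes |
| Loss bounded for | extreme objectives | all objectives and nonnegative combinations |
| Complete for two-sided regret | no | yes, with factor two |
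| Continuous at pointed families of nonconstant objectives | no | yes |

### 1.3 Positive results

1. The structural properties of Pareto-STARC, together with (1), hold on all reward families (theorem 5.3).
2. A logarithmic variant has the optimal universal distortion $1/\ln 2$. Its directed form is complete for one-sided regret (theorem 5.5).
3. On uniformly pointed cones, $d_{\rm sat}$ is also complete for the two-sided extreme-ray loss, with distortion within a factor two of optimal (theorem 6.2).
4. Regret has a deterministic relative-error approximation scheme that is single-exponential in the number of true objectives (theorem 7.4).

### 1.4 Negative results

1. Pareto-STARC can be arbitrarily small for opposite Pareto orders. It can also stay bounded below while regret vanishes in both directions (propositions 4.1 and 4.2).
2. No pseudometric is sound and complete for the extreme-ray loss on all pointed cones (theorem 6.2).
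3. Every sound and complete comparison is NP-hard to evaluate, even if its constants may grow almost exponentially with the input length (corollary 8.3).

### 1.5 Theorem dependencies

The quantitative results rest on a duality between regret and distance to a cone (lemma 3.3). Sections 5 and 6 develop its metric consequences. The algorithm in section 7 localizes the worst objective to a subcone on which a coarse net gives relative accuracy. The reduction in section 8 is independent of sections 5 and 7.

## 2 Related Work and the Novelty Boundary

### 2.1 Reward distances

EPIC [Gleave et al., 2021] and STARC [Skalse et al., 2024] compare scalar rewards. We take the notions of soundness and completeness, and the range norm, from STARC. The projected objective cone and the approach through convex bodies and margins come from Panda and Skalse [2026]. The identification of an incomplete linear preference with a cone of utilities also appears in expected multi-utility theory [Dubra et al., 2004].

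### 2.2 Distances between cones

After dualization, our regret is the classical gap between two cones [Walkup and Wets, 1967, Iusem and Seeger, 2010]. For subspaces, the factor-two comparison between the gap and its spherical version is standard [Kato, 1966, IV.2]. So is the triangle inequality for the logarithm of one plus the gap [Ostrovskii, 1994, theorem 3.4]. Section 5 adapts both arguments. The convex hull of a cone's unit vectors, and its distance from the origin as an index of pointedness, are studied by Iusem and Seeger [2005].

### 2.3 Computation

The Euclidean Hausdorff distance between polytopes given by their vertices is tractable [König, 2014]. Containment of a polytope given by inequalities in one given by vertices is hard [Freund and Orlin, 1985].

For cones given by generators, de Oliveira et al. [2025] compute the spherical Hausdorff distance by a nonconvex cutting-plane method. Barbarino et al. [2025] prove that exact computation of a different quantity, the maximal angle, is NP-hard. They give a Euclidean algorithm that enumerates supports, and they leave approximation complexity aside.

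Our algorithm also enumerates supports. Single-exponential nets for arbitrary norms are known [Dadush, 2013], and we include an elementary construction that suffices here. Our reduction encodes a two-prover game in a continuous program, an idea used by Bellare and Rogaway [1995].

### 2.4 What is claimed

> The contributions are a sound and complete Pareto reward distance on the unrestricted domain, matching lower bounds on distortion for two regret notions, and matching upper and lower bounds on the cost of approximation. To our knowledge, the last pair is also new for the gap between finitely generated cones.

The cone metrics themselves and the convex-analytic tools above are not claimed as new.

## 3 Mathematical Setting

### 3.1 Environment and objective cones

Fix a finite Markov decision process $(\mathcal S,\mathcal A,\tau,\mu,\gamma)$ with $0<\gamma<1$ and every state reachable. Policies are stationary and may randomize. Their discounted occupancies $\eta^\pi$ form the polytope

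$$\Omega=\{\eta\ge0:F\eta=\mu\},\qquad (F\eta)(s')=\sum_a\eta(s',a)-\gamma\sum_{s,a}\tau(s'\mid s,a)\eta(s,a) \tag{2}$$

[Puterman, 1994, section 6.9]. A reward $r\in\mathbb R^{\mathcal S\times\mathcal A}$ has return $J_r(\pi)=r^\top\eta^\pi$.

Let $L=\operatorname{span}(\Omega-\Omega)$, with orthogonal projector $P_L$. The uniform policy has strictly positive occupancy. Hence $L=\ker F$, and $\Omega-\Omega$ is a compact, convex, symmetric neighbourhood of $0$ in $L$.

For a family $R=(r_1,\dots,r_k)$, put $q_i=P_Lr_i$ and

$$K_R=\operatorname{cone}\{q_1,\dots,q_k\},\qquad C_R=K_R^*, \tag{3}$$

where $K^*=\{v\in L:q^\top v\ge0\text{ for all }q\in K\}$. Write $\pi'\succeq_R\pi$ if $J_{r_i}(\pi')\ge J_{r_i}(\pi)$ for all $i$. Equivalently, $\eta^{\pi'}-\eta^\pi\in C_R$. Two families being compared may have different sizes.

**Lemma 3.1 (Relation equivalence; Panda and Skalse, theorem 7.2).** *The relations $\succeq_R$ and $\succeq_S$ coincide if and only if $K_R=K_S$.*

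*Proof.* Since $\Omega-\Omega$ is a neighbourhood of $0$, the relation $\succeq_R$ and the cone $C_R$ determine each other. The bipolar theorem gives $K_R=C_R^*$. □

### 3.2 Regret

Fix a norm $\|\cdot\|$ on $L$, with dual norm $\|\cdot\|_*$. Distances refer to $\|\cdot\|$. The two main examples are the Euclidean norm and the *range norm*

$$\|P_Lr\|_{\rm rng}=\max_\pi J_r(\pi)-\min_\pi J_r(\pi), \tag{4}$$

whose dual unit ball is $\Omega-\Omega$.

**Definition 3.2 (Pareto regret).** For a true family $R$ and a proxy $S$, let

$$\operatorname{Reg}(R\leftarrow S)=\max\{-q^\top v:\ q\in K_R,\ \|q\|\le1,\ v\in C_S,\ \|v\|_*\le1\}. \tag{5}$$

The two-sided regret $\operatorname{Reg}(R,S)$ is the larger of $\operatorname{Reg}(R\leftarrow S)$ and $\operatorname{Reg}(S\leftarrow R)$.

These values lie in $[0,1]$. In the range norm, $\operatorname{Reg}(R\leftarrow S)$ is the least $\delta\ge0$ such that

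$$J_{Rw}(\pi)-J_{Rw}(\pi')\le\delta\,\big(\max J_{Rw}-\min J_{Rw}\big)\quad\text{whenever }w\ge0\text{ and }\pi'\succeq_S\pi. \tag{6}$$

For single objectives, this is the regret of scalar STARC.

The quantifier over $w$ cannot be avoided. Appending $Rw$ to the list $R$ does not change the Pareto relation. A bound that depends only on Pareto relations and covers every listed objective must therefore cover every $Rw$.

**Lemma 3.3 (Regret duality).** *For a closed convex cone $K\subseteq L$ and $q\in L$,*

$$\operatorname{dist}(q,K)=\max\{-q^\top v:v\in K^*,\ \|v\|_*\le1\}. \tag{7}$$

*Thus $\operatorname{dist}(\cdot,K)$ is positively homogeneous and subadditive, and*

$$\operatorname{Reg}(R\leftarrow S)=\max\{\operatorname{dist}(q,K_S):q\in K_R,\ \|q\|\le1\}. \tag{8}$$

*Proof.* For $p\in K$ and admissible $v$, we have $-q^\top v\le(p-q)^\top v\le\|p-q\|$. If $q\in K$, then $v=0$ gives equality in (7).

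Otherwise let $\delta=\operatorname{dist}(q,K)>0$, and separate $K$ from the open ball of radius $\delta$ about $q$. This gives $v$ with $\|v\|_*=1$ and $q^\top v+\delta\le p^\top v$ for all $p\in K$. Scaling $p$ shows that $v\in K^*$. Taking $p=0$ gives $-q^\top v\ge\delta$. □

### 3.3 Extreme-ray loss and distortion

Suppose $K_R$ is nonzero and *pointed*, meaning $K_R\cap-K_R=\{0\}$. Let $E_R$ be the set of unit vectors on its extreme rays, and let $B_R=\operatorname{conv}E_R$. Pareto-STARC is $d_{\rm PSTARC}(R,S)=d_H(B_R,B_S)$, where $d_H$ denotes Hausdorff distance and the norm is Euclidean.

The *extreme-ray loss* is

$$\rho(R\leftarrow S)=\max_{e\in E_R}\operatorname{dist}(e,K_S), \tag{9}$$

and $\rho(R,S)$ is the larger of its two directions. By (7), the Euclidean case of (9) is the reversal loss of Panda and Skalse.

A pseudometric $d$ has *distortion at most $\kappa$* for a loss $\Lambda$ if $a\Lambda\le d\le\kappa a\Lambda$ for some $a>0$. The first inequality is soundness and the second is completeness.

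## 4 Why the Extreme-Ray Body Must Be Replaced

In this section the norm is Euclidean and $e_1,e_2,e_3\in L$ are orthonormal.

### 4.1 Small distance with maximal regret

**Proposition 4.1 (Opposite orders).** *For each $0<\nu<1$ there is a pointed family $R$ with $d_{\rm PSTARC}(R,-R)=2\nu$ and $\operatorname{Reg}(R\leftarrow-R)=1$. The regret is attained by a listed objective.*

*Proof.* Let $a_\pm=\pm\sqrt{1-\nu^2}\,e_1+\nu e_2$ and $R=(a_+,a_-,e_2)$. Then $B_R=[a_-,a_+]$ and $B_{-R}=B_R-2\nu e_2$, so the distance is $2\nu$. The unit step $-e_2$ improves every objective of $-R$ and lowers the third objective of $R$ by one. □

This is consistent with the soundness theorem of Panda and Skalse, because the third objective is not extreme.

### 4.2 Small regret with large distance

**Proposition 4.2 (Two-sided incompleteness).** *There are pointed families $S_\epsilon$, converging objective by objective to a pointed family $R$ as $\epsilon\downarrow0$, such that*

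$$\rho(R,S_\epsilon)\le\operatorname{Reg}(R,S_\epsilon)\le\tan\epsilon,\qquad d_{\rm PSTARC}(R,S_\epsilon)\ge\cos\epsilon-1/\sqrt2 .$$

*Proof.* For $0<\epsilon<\pi/4$, put $u=(e_1+e_2)/\sqrt2$ and $u_\epsilon=(\cos\epsilon)u+(\sin\epsilon)e_3$. Take $R=(e_1,e_2,u)$ and $S_\epsilon=(e_1,e_2,u_\epsilon)$.

Since $K_R\subseteq K_{S_\epsilon}$, one direction of regret is zero. For the other, let $q=\alpha e_1+\beta e_2+\lambda u_\epsilon$ have nonnegative coefficients and norm at most one. Then $\lambda\cos\epsilon\le u^\top q\le1$, so $\operatorname{dist}(q,K_R)\le\lambda\sin\epsilon\le\tan\epsilon$.

The objectives of $S_\epsilon$ are linearly independent, so $u_\epsilon\in B_{S_\epsilon}$. Finally, $u^\top u_\epsilon=\cos\epsilon$, while $u^\top b=1/\sqrt2$ for every $b\in B_R$. □

Open problem 18.2 of Panda and Skalse asks for an extension to nonpointed cones that keeps $B_R$ on pointed ones. The resulting distance would inherit both failures. We therefore change the body on pointed cones as well.

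## 5 Saturated Pareto-STARC

### 5.1 Definition

**Definition 5.1 (Saturated body, margin, and distance).** Let

$$D_R=\operatorname{conv}\{q\in K_R:\|q\|=1\}, \tag{10}$$

with $D_R=\{0\}$ if $K_R=\{0\}$. This set is nonempty, compact, and convex. Define

$$\bar m_R(v)=\min_{q\in D_R}q^\top v,\qquad d_{\rm sat}(R,S)=d_H(D_R,D_S). \tag{11}$$

### 5.2 Margin representation

**Lemma 5.2 (Generators and margins).** *We have $\bar m_R(v)\ge0$ if and only if $v\in C_R$. If unit vectors $u_1,\dots,u_l$ generate $K_R\ne\{0\}$, then:*

1. *every point of $D_R$ has the form $tp$ with $t\ge1$ and $p\in\operatorname{conv}\{u_i\}$;*
2. *$\bar m_R(v)=\min_iu_i^\top v$ for every $v\in C_R$.*

*Proof.* The first assertion holds because $D_R$ generates $K_R$. If $\sum_iw_iu_i$ is a unit vector and $w\ge0$, the triangle inequality gives $\sum_iw_i\ge1$. Convex combinations preserve this property, which proves part 1. Part 2 follows because each $u_i$ lies in $D_R$ and each $u_i^\top v$ is nonnegative. □

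On improving Euclidean unit steps, $\bar m_R$ therefore equals the margin used by Panda and Skalse.

### 5.3 Zero set, soundness, and completeness

**Theorem 5.3 (Main theorem).** *For every environment and every norm on $L$, the following hold on all finite reward families.*

1. *Zero set. The function $d_{\rm sat}$ is a pseudometric, and $d_{\rm sat}(R,S)=0$ if and only if $\succeq_R$ and $\succeq_S$ coincide.*
2. *Scalar reduction. For single objectives, $d_{\rm sat}(r,s)=\|c(r)-c(s)\|$. Here $c(r)=P_Lr/\|P_Lr\|$, with $c(r)=0$ if $P_Lr=0$.*
3. *Margin identity. We have*
$$d_{\rm sat}(R,S)=\max_{\|v\|_*\le1}|\bar m_R(v)-\bar m_S(v)|. \tag{12}$$
*In particular, a step with $\bar m_S(v)>d_{\rm sat}(R,S)\|v\|_*$ strictly improves every nonconstant objective of $R$.*
4. *Soundness and completeness. We have $\operatorname{Reg}(R,S)\le d_{\rm sat}(R,S)\le2\operatorname{Reg}(R,S)$.*
5. *Uniqueness. Every pseudometric that is sound and complete for two-sided regret is bilipschitz equivalent to $d_{\rm sat}$.*

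*Proof.* Hausdorff distance is a metric on nonempty compact sets, and $D_R$ and $K_R$ determine each other. Lemma 3.1 then gives part 1. Part 2 holds because $D_r=\{c(r)\}$.

By separation, $D_R$ lies within distance $t$ of $D_S$ exactly when $\bar m_R(v)\ge\bar m_S(v)-t\|v\|_*$ for all $v$. Applying this in both directions gives (12). The stated margin condition then forces $\bar m_R(v)>0$. Every normalized nonzero $q_i$ belongs to $D_R$, so part 3 follows.

For soundness, take $q$ and $v$ as in (5). Since $\bar m_S(v)\ge0$,

$$q^\top v\ge\|q\|\,\bar m_R(v)\ge\|q\|\big(\bar m_S(v)-d_{\rm sat}(R,S)\big)\ge-d_{\rm sat}(R,S).$$

The same holds with the families exchanged.

For completeness, put $\delta=\operatorname{Reg}(R,S)$. If both cones are zero, then $d_{\rm sat}=\delta=0$. If exactly one is zero, then $d_{\rm sat}=\delta=1$.

Otherwise take a unit vector $q\in K_R$ and a nearest point $p\in K_S$. By (8), $\|q-p\|\le\delta$. If $p\ne0$, then

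$$\Big\|q-\frac p{\|p\|}\Big\|\le\|q-p\|+\big|\|p\|-1\big|\le2\delta .$$

If $p=0$, then $\delta=1$, and any unit vector of $K_S$ is within $2\delta$ of $q$. In both cases $\operatorname{dist}(q,D_S)\le2\delta$. Convexity of $\operatorname{dist}(\cdot,D_S)$ extends the bound to all of $D_R$. Exchanging the families proves part 4, and part 5 follows from it. □

In the range norm, part 4 has a direct meaning for policies. If $d_{\rm sat}(R,S)=d>0$, then some policy change weakly improves every objective of one family and costs some nonconstant weighted sum of the other at least a fraction $d/2$ of its range.

The upper bound also covers nonlinear utilities, including anchored maximin.

**Corollary 5.4 (Monotone utilities).** *Let $U:L\to\mathbb R$ be nondecreasing along $C_R$ and $\lambda$-Lipschitz for $\|\cdot\|_*$. For $x\in L$ and $v\in C_S$,*

$$U(x)-U(x+v)\le\lambda\operatorname{Reg}(R\leftarrow S)\,\|v\|_* .$$

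*Proof.* Apply (7) to $C_R$ with the two norms exchanged. It gives $v'\in C_R$ with $\|v-v'\|_*\le\operatorname{Reg}(R\leftarrow S)\|v\|_*$. Then $U(x)\le U(x+v')\le U(x+v)+\lambda\|v-v'\|_*$. □

### 5.4 The optimal constant

The factor two is attained by $d_{\rm sat}$ on a nonconstant reward and its negative. If the scalar reduction and margin identity are not required, the constant can be lowered.

**Theorem 5.5 (Optimal universal distortion).** *The function $\ell(R\leftarrow S)=\log_2(1+\operatorname{Reg}(R\leftarrow S))$ satisfies the directed triangle inequality, and*

$$\operatorname{Reg}(R\leftarrow S)\le\ell(R\leftarrow S)\le\operatorname{Reg}(R\leftarrow S)/\ln2. \tag{13}$$

*The larger of its two directions is therefore a pseudometric of distortion at most $1/\ln2$ for two-sided regret. For every $\kappa<1/\ln2$, there is an environment in which no pseudometric has distortion at most $\kappa$ for two-sided range-norm regret.*

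*Proof.* Let $\alpha=\operatorname{Reg}(R\leftarrow S)$ and $\beta=\operatorname{Reg}(S\leftarrow T)$. For $q\in K_R$ with $\|q\|\le1$, choose $p\in K_S$ with $\|q-p\|\le\alpha$. Then $\|p\|\le1+\alpha$, so $\operatorname{dist}(q,K_T)\le\alpha+(1+\alpha)\beta$. Hence

$$1+\operatorname{Reg}(R\leftarrow T)\le(1+\alpha)(1+\beta).$$

Taking logarithms gives the triangle inequality. The bounds $x\le\log_2(1+x)\le x/\ln2$ on $[0,1]$ give (13).

For the lower bound, take $2n$ states and actions $\{0,1\}$. Let the initial state and every next state be uniform. Let $r^j$ pay one for action $1$ in states $1,\dots,j$, and zero otherwise. Then $J_{r^j}(\pi)=b\sum_{s\le j}\pi(1\mid s)$ for a constant $b>0$.

The range of $r^j$ is $bj$, and the range of $r^{j+1}-r^j$ is $b$. By (8), $\operatorname{Reg}(r^j,r^{j+1})\le1/j$. Now compare playing $1$ exactly in the first $n$ states with playing $1$ exactly in the last $n$. The reward $r^{2n}$ ties these policies, while $r^n$ loses its entire range. Thus $\operatorname{Reg}(r^n,r^{2n})=1$.

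For a pseudometric of distortion at most $\kappa$, the triangle inequality gives $1\le\kappa\sum_{j=n}^{2n-1}1/j$. The sum tends to $\ln2$. □

By (13), the one-sided obstruction of Panda and Skalse disappears once the distance is allowed to be directed.

## 6 Completeness for the Extreme-Ray Loss

### 6.1 Pointedness

Define $\nu(R)=\min_{p\in D_R}\|p\|$. For a nonzero cone, lemma 5.2 shows that $\nu(R)$ is the distance from $0$ to the convex hull of any unit generating set. Thus $\nu(R)>0$ exactly when $K_R$ is nonzero and pointed. Let $\mathcal P_\nu=\{R:\nu(R)\ge\nu\}$.

**Lemma 6.1 (Generator bound).** *If $\nu(R)>0$ and the unit vectors $u_i$ generate $K_R$, then*

$$\max_i\operatorname{dist}(u_i,K_S)\le\operatorname{Reg}(R\leftarrow S)\le\frac1{\nu(R)}\max_i\operatorname{dist}(u_i,K_S). \tag{14}$$

*Proof.* The first inequality follows from (8). If $q=\sum_iw_iu_i$ with $w\ge0$ and $\|q\|\le1$, then $\nu(R)\sum_iw_i\le1$. Subadditivity and homogeneity of $\operatorname{dist}(\cdot,K_S)$ give the second. □

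### 6.2 Exact distortion

**Theorem 6.2 (Extreme-ray completeness).** *Let $0<\nu<1$. On $\mathcal P_\nu$,*

$$\rho(R,S)\le d_{\rm sat}(R,S)\le\frac2\nu\,\rho(R,S). \tag{15}$$

*If the norm is Euclidean and $\dim L\ge3$, the least distortion for $\rho$ of a pseudometric on $\mathcal P_\nu$ is exactly $1/\nu$. In that case no pseudometric has finite distortion for $\rho$ on all nonzero pointed families.*

*Proof.* Lemma 6.1 gives $\rho\le\operatorname{Reg}\le\rho/\nu$, and theorem 5.3 then gives (15).

Euclidean projection onto a closed convex cone does not increase norms. By (8), Euclidean $\operatorname{Reg}(R,S)$ is therefore the Hausdorff distance between the intersections of $K_R$ and $K_S$ with the unit ball. It is a pseudometric of distortion at most $1/\nu$.

For the converse, take orthonormal $e_1,e_2,e_3$ and put

$$u_\theta=(\cos\theta)e_2+(\sin\theta)e_3,\qquad a_\pm^\theta=\pm\sqrt{1-\nu^2}\,e_1+\nu u_\theta .$$

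Let $R_\theta=(a_+^\theta,a_-^\theta)$ and $T_\epsilon=(a_+^0,a_-^0,u_\epsilon)$, where $0<\epsilon<\theta<\pi/2$ and $\cos\epsilon\ge\nu$.

Each family consists of linearly independent unit vectors, so all its objectives are extreme. Taking inner products with $u_\theta$ shows that $R_\theta\in\mathcal P_\nu$. Taking inner products with $e_2$ shows the same for $R_0$ and $T_\epsilon$. Moreover:

- $\rho(T_\epsilon,R_0)\le\sin\epsilon$, because $e_2\in K_{R_0}\subseteq K_{T_\epsilon}$.
- $\rho(R_0,R_\theta)\le\nu\theta$, because corresponding generators differ by $\nu(u_0-u_\theta)$.
- $\rho(T_\epsilon,R_\theta)\ge\operatorname{dist}(u_\epsilon,\operatorname{span}\{e_1,u_\theta\})=\sin(\theta-\epsilon)$.

A pseudometric of distortion at most $\kappa$ thus forces $\sin(\theta-\epsilon)\le\kappa(\sin\epsilon+\nu\theta)$. Letting $\epsilon\downarrow0$ and then $\theta\downarrow0$ gives $\kappa\ge1/\nu$. The last assertion follows by letting $\nu\downarrow0$. □

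**Corollary 6.3 (Stability and comparison).** *Let $R,S\in\mathcal P_\nu$. If their normalized nonzero projected objectives can be paired at distance at most $\epsilon$, then $d_{\rm sat}(R,S)\le2\epsilon/\nu$. In the Euclidean norm, $d_{\rm sat}\le(2/\nu)\,d_{\rm PSTARC}$ on $\mathcal P_\nu$.*

*Proof.* The first claim follows from (14) and theorem 5.3. The second follows from (15), since $B_S\subseteq K_S$ and $B_R\subseteq K_R$ give $\rho\le d_{\rm PSTARC}$. □

The reverse comparison fails. In proposition 4.2, the ratio $d_{\rm PSTARC}/d_{\rm sat}$ is unbounded on families in $\mathcal P_{1/\sqrt2}$.

## 7 Algorithms

From now on, the norm is Euclidean or the range norm. The environment and rewards are rational, with total encoding length $N$. Euclidean lengths are represented by their squares.

### 7.1 Distance to a cone

**Lemma 7.1 (Nearest combination).** *Given $r$ and $S$, the value of $\min_{w\ge0}\|P_L(r-Sw)\|$ and a rational minimizer can be computed in polynomial time.*

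*Proof.* Linear programming duality gives $\max_{\eta\in\Omega}r^\top\eta=\min\{\mu^\top V:F^\top V\ge r\}$. In the range norm, the problem is therefore the linear program

$$\min\ \mu^\top(V+V')\quad\text{subject to}\quad F^\top V\ge r-Sw,\quad F^\top V'\ge Sw-r,\quad w\ge0 .$$

In the Euclidean norm, $P_L$ is the rational projector onto $\ker F$. Minimizing the squared norm is a convex quadratic program, which is solvable exactly in polynomial time [Kozlov et al., 1980]. □

With lemma 6.1, this gives a polynomial-time approximation of $\operatorname{Reg}(R\leftarrow S)$ within a factor $1/\nu(R)$. We now remove the dependence on $\nu$.

### 7.2 Localization

An $\epsilon$-net of the feasible set in (8) gives additive error $\epsilon$. Completeness requires relative error, and regret may be exponentially small. The next lemma shows that the linear function witnessing the regret varies slowly on a suitable subcone. For $I\subseteq\{1,\dots,k\}$, write $K_I=\operatorname{cone}\{q_i:i\in I\}$.

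**Lemma 7.2 (Localization).** *Let $\delta=\operatorname{Reg}(R\leftarrow S)>0$. There are a set $I$ with $(q_i)_{i\in I}$ linearly independent and a unit vector $q^*\in K_I$ such that*

$$\operatorname{dist}(p,K_S)\ge\delta\,(1-\|p-q^*\|)\qquad\text{for all }p\in K_I. \tag{16}$$

*Proof.* Let $(q^*,v^*)$ attain (5), and put $f(q)=-q^\top v^*$. Then $\|q^*\|=1$, $f(q^*)=\delta$, and $f(q)\le\delta\|q\|$ on $K_R$. By the conic Carathéodory theorem, $q^*$ is a combination of linearly independent $q_i$, $i\in I$, with strictly positive coefficients.

Let $z\in\operatorname{span}K_I$. For small $t>0$, the vector $q^*+tz$ lies in $K_I$, so

$$\delta+tf(z)\le\delta\|q^*+tz\|\le\delta+t\delta\|z\|.$$

Hence $f(z)\le\delta\|z\|$ on the whole span. Taking $z=q^*-p$ gives $f(p)\ge\delta(1-\|p-q^*\|)$. Finally, $\operatorname{dist}(p,K_S)\ge f(p)$ by (7). □

### 7.3 Nets without a conditioning assumption

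**Lemma 7.3 (Net construction).** *Let $|\cdot|$ be a norm on $\mathbb R^j$ with $2^{-H}\|w\|_\infty\le|w|\le2^H\|w\|_\infty$ for a given integer $H\ge1$. For each integer $s\ge1$, one can construct at most $11^{js}$ rational points such that every point of the unit ball is within $2^{-s}$ of one of them. The construction uses $2^{O(js)}\operatorname{poly}(H)$ bit operations and norm evaluations. All coordinates have $O(H+s)$ bits.*

*Proof.* For $0\le t\le2H$, let $W_t$ be the unit ball of the norm $|w|_t=\max\{|w|,2^{H-t}\|w\|_\infty\}$. Then $W_0$ is a cube, $W_{2H}$ is the unit ball of $|\cdot|$, and $W_t\subseteq W_{t+1}\subseteq2W_t$.

We construct sets $X_t$ of size at most $11^j$ with $W_t\subseteq X_t+\frac12W_t$. Iterating this inclusion gives

$$W_t\subseteq X_t+\tfrac12X_t+\dots+2^{1-s}X_t+2^{-s}W_t. \tag{17}$$

Start with $X_0=\{\pm2^{-H-1}\}^j$. Given $X_t$, form the sumset $Y=2X_t+X_t+\frac12X_t$. By (17) with $s=3$,

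$$W_{t+1}\subseteq2W_t\subseteq Y+\tfrac14W_{t+1}.$$

Discard the points of $Y$ with $|y|_{t+1}>5/4$, which are not needed for this cover. From the rest, greedily select a maximal set $X_{t+1}$ whose pairwise $|\cdot|_{t+1}$-distances exceed $1/4$. Maximality gives $W_{t+1}\subseteq X_{t+1}+\frac12W_{t+1}$.

The translates of $\frac18W_{t+1}$ centred at $X_{t+1}$ are disjoint and lie in $\frac{11}8W_{t+1}$. Comparing volumes shows that $X_{t+1}$ has at most $11^j$ points.

Each stage uses $2^{O(j)}$ norm evaluations and at most doubles the common denominator. All retained coordinates have absolute value at most $2^{H+1}$. Output $X_{2H}+\frac12X_{2H}+\dots+2^{1-s}X_{2H}$, which suffices by (17). □

### 7.4 Relative-error approximation

**Theorem 7.4 (Approximation scheme).** *Let $R$ have $k$ objectives, let $S$ be any family, and let $0<\epsilon<1$. In deterministic time $(2/\epsilon)^{O(k)}\operatorname{poly}(N)$ one can compute $\hat\delta$ with*

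$$(1-\epsilon)\operatorname{Reg}(R\leftarrow S)\le\hat\delta\le\operatorname{Reg}(R\leftarrow S). \tag{18}$$

*Proof.* For each nonempty $I$ with $(q_i)_{i\in I}$ linearly independent, give $\mathbb R^I$ the norm $|w|=\|\sum_{i\in I}w_iq_i\|$. It satisfies

$$\|w\|_\infty\min_{i\in I}\operatorname{dist}\big(q_i,\operatorname{span}\{q_l:l\in I\setminus\{i\}\}\big)\le|w|\le\|w\|_\infty\sum_{i\in I}\|q_i\| .$$

The distances and norms here are positive. Lemma 7.1 computes them in polynomial time, since a span is the cone generated by the vectors $\pm q_l$. Lemma 7.3 therefore applies with a computable $H=\operatorname{poly}(N)$.

Use it with $s=\lceil\log_2(4/\epsilon)\rceil$ to obtain an $\epsilon/4$-net of the unit ball of $\operatorname{span}K_I$. For each net point, compute a nearest point $p\in K_I$. If $p\ne0$, record $\operatorname{dist}(p,K_S)/\|p\|$. Return the largest value recorded over all $I$, or zero if there is none. There are at most $2^k$ sets $I$, so the running time is as stated.

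By (8), no recorded value exceeds $\delta=\operatorname{Reg}(R\leftarrow S)$. If $\delta>0$, take $I$ and $q^*$ from lemma 7.2. Some net point is within $\epsilon/4$ of $q^*$. Its nearest point $p\in K_I$ is then within $\epsilon/2$ of $q^*$, and in particular is nonzero. By (16), the value recorded for $p$ is at least

$$\delta\,\frac{1-\epsilon/2}{1+\epsilon/2}\ge(1-\epsilon)\delta. \qquad\square$$

Run the algorithm in both directions and let $\hat\delta$ be the larger output. Then $\hat\delta\le d_{\rm sat}\le2\hat\delta/(1-\epsilon)$, and the upper value can be used in the certificate of theorem 5.3. For the saturated metric, this supplies the kind of certified approximation sought in open problem 18.4 of Panda and Skalse.

## 8 The Computational Price of Completeness

Lemma 7.1 decides in polynomial time whether regret is zero, by testing each generator. This section shows that distinguishing nearly zero regret from nearly maximal regret is nevertheless NP-hard.

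### 8.1 Label Cover

A Label Cover instance consists of a bipartite multigraph $(U,V,E)$ in which every $u\in U$ has the same degree $\Delta\ge1$, label sets $\Sigma$ and $\Gamma$, and a map $f_e:\Sigma\to\Gamma$ for each edge. Labels $a_u\in\Sigma$ and $b_v\in\Gamma$ *satisfy* $e=(u,v)$ if $f_e(a_u)=b_v$. The *value* is the largest fraction of edges satisfied by one labelling.

We use two published results.

- For each fixed $\sigma>0$, it is NP-hard to distinguish value $1$ from value at most $\sigma$ [Arora et al., 1998, Raz, 1998].
- Under ETH, satisfiability of 3-CNF formulas with $h$ clauses cannot be decided in time $2^{o(h)}$ [Impagliazzo et al., 2001].

### 8.2 The construction

Put $n=|U|$ and $g=\max\{2,n,|V|,|E|,|\Sigma|,|\Gamma|\}$. Fix integers $1\le m<n$ and $M\ge1$. We work in

$$Z=\mathbb R^{U\times\Sigma}\times\mathbb R^m\times\mathbb R^V .$$

To realize vectors of $Z$ as rewards, take one state, $\gamma=1/2$, and two actions $i^+,i^-$ for each coordinate $i$. A vector $q\in Z$ pays plus or minus its $i$th coordinate for action $i^\pm$. This reward sums to zero over the actions, so it lies in $L$. Its Euclidean norm is $\sqrt2\|q\|_2$ and its range norm is $4\|q\|_\infty$. By (8) and the definition of $\nu$, both regret and pointedness may be computed in $Z$ with $\|\cdot\|_2$ or $\|\cdot\|_\infty$, respectively.

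Write $\mathbf 1$ for the all-ones vector in $\mathbb R^m$, and $e_{u,a}$, $e_v$ for coordinate vectors. The proxy $S$ has the objectives

$$(-e_{u,a},\,0,\,0),\qquad\Big(m\sum_ae_{u,a},\ \mathbf 1,\ 0\Big),\qquad(0,\ \mathbf 1,\ \pm Me_v) \tag{19}$$

for $u\in U$, $a\in\Sigma$, and $v\in V$. The true family $R$ contains these and also

$$(P_{v,b},\ 0,\ Me_v)\quad(v\in V,\ b\in\Gamma),\qquad\Big(0,\ \mathbf 1,\ -M\sum_ve_v\Big). \tag{20}$$

Here $P_{v,b}(u,a)$ is the number of edges $e=(u,v)$ with $f_e(a)=b$, divided by $\Delta$.

For large $M$, each objective in (20) is close to $K_S$ relative to its own length. A combination can be far from $K_S$ only if the large third blocks nearly cancel. That cancellation makes its weights encode a labelling.

**Lemma 8.1 (Reduction).** *In either norm:*

1. *if the value is $1$, then $\operatorname{Reg}(R,S)\ge(n-m)/(n+m)$;*
2. *if the value is at most $m/n$, then $\operatorname{Reg}(R,S)\le2g^2/M$;*
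3. *in all cases, $\nu(R)$ and $\nu(S)$ are at least $1/(16g^7M)$.*

*Proof.* Since $K_S\subseteq K_R$, we have $\operatorname{Reg}(R,S)=\operatorname{Reg}(R\leftarrow S)$.

*Part 1.* Let $(a_u),(b_v)$ satisfy every edge, and put $x^*=\sum_ue_{u,a_u}$. Add the objectives in (20) indexed by the pairs $(v,b_v)$ to the last objective in (20). The sum is $(x,\mathbf 1,0)$ with $x\ge x^*$. Adding multiples of the first kind of objective in (19) shows that $q=(x^*,\mathbf 1,0)\in K_R$.

The vector $\psi=(x^*,-\mathbf 1,0)$ has nonpositive inner product with every objective in (19), while $\psi^\top q=n-m$. Hence $\operatorname{dist}(q,K_S)\ge(n-m)/\|\psi\|_*$. The claim follows from

$$\|\psi\|_2\|q\|_2=\|\psi\|_1\|q\|_\infty=n+m .$$

*Part 2.* Define $\Phi(x)=\sum_u\max\{0,\max_ax_{u,a}\}$. This function is monotone, positively homogeneous, and subadditive. We first show that

$$t\ge\Phi(x)/m+\|z\|_1/M\quad\Longrightarrow\quad(x,t\mathbf 1,z)\in K_S. \tag{21}$$

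Give the second kind of objective in (19) the weights $\max\{0,\max_ax_{u,a}\}/m$. Use the first kind to lower the first block to $x$. Give the third kind, with the appropriate signs, the weights $|z_v|/M$. The middle block is now $(\Phi(x)/m+\|z\|_1/M)\mathbf 1$. It can be raised freely, because the two objectives $(0,\mathbf 1,\pm Me_v)$ average to $(0,\mathbf 1,0)$. This proves (21).

Next, for all weights $y_{v,b}\ge0$,

$$\Phi\Big(\sum_{v,b}y_{v,b}P_{v,b}\Big)\le m\max_v\sum_by_{v,b}. \tag{22}$$

By homogeneity and monotonicity, it suffices to prove this when each $(y_{v,b})_b$ is a probability vector. By convexity, it then suffices to consider point masses $b_v$. In that case the left side is $n$ times the largest fraction of edges that can be satisfied with the labels $(b_v)$ fixed. This is at most $m$.

Now take any $q=(x,t\mathbf 1,z)\in K_R$. In a conic representation of $q$, let $\lambda_u$ and $\beta_v^\pm$ be the weights of the last two kinds in (19). Let $y_{v,b}$ and $t_0$ be the weights in (20). Then

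$$t=t_0+\sum_u\lambda_u+\sum_v(\beta_v^++\beta_v^-),\qquad \sum_by_{v,b}=t_0+\beta_v^--\beta_v^++\frac{z_v}M .$$

The first kind in (19) can only decrease $\Phi$. So (22) gives

$$\frac{\Phi(x)}m\le\sum_u\lambda_u+\max_v\sum_by_{v,b}\le t+\frac{\|z\|_\infty}M .$$

By (21), increasing $t$ by $(\|z\|_\infty+\|z\|_1)/M$ moves $q$ into $K_S$. In either norm, this move has length at most

$$\sqrt m\,(|V|+1)\,\|q\|/M\le2g^2\|q\|/M .$$

*Part 3.* Put $\theta=1/(2|V|)$ and $\zeta=\theta/(2n|\Sigma|)\ge1/(4g^3)$. Define a linear functional on $Z$ by

$$\varphi(x,p,z)=-\zeta\sum_{u,a}x_{u,a}+p_1+\frac\theta M\sum_vz_v .$$

Its values on the five kinds of objective in (19) and (20) are at least $\zeta$, $1-\theta/2$, $1-\theta$, $\theta/2$, and $1/2$, respectively. All are at least $\zeta$.

We have $\dim Z\le2g^2$. Each objective has entries of absolute value at most $gM$, and hence norm at most $2g^2M$. The coefficients of $\varphi$ lie in $[-1,1]$, so its dual norm is at most $2g^2$. Every convex combination of normalized objectives therefore has norm at least $\zeta/(4g^4M)\ge1/(16g^7M)$. □

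### 8.3 Inapproximability

Call a number an *$A$-approximation* if it lies between $\operatorname{Reg}(R,S)/A$ and $\operatorname{Reg}(R,S)$.

**Theorem 8.2 (Hardness of Pareto regret).** *Fix $0<\xi<1$ and either norm. The following hold even for one-state environments and nonzero pointed cones.*

1. *It is NP-hard to distinguish $\operatorname{Reg}(R,S)\ge1-\xi$ from $\operatorname{Reg}(R,S)\le2^{-N^{1-\xi}}$.*
2. *Under ETH, no algorithm computes a $2^{N^{1-\xi}}$-approximation in time $2^{o(k)}\operatorname{poly}(N)$, where $k$ is the total number of objectives.*
3. *It is NP-hard to compute a $\nu^{-(1-\xi)}$-approximation, where $\nu=\min\{\nu(R),\nu(S)\}$.*

*Proof.* For parts 1 and 2, take $M=2^H$ with $H=g^c$. The instance has length $N\le g^{c_0}H$ for an absolute constant $c_0$. Fix an integer $c$ with $(c+c_0)(1-\xi)\le c-1$. The reduction then runs in polynomial time, and $N^{1-\xi}\le H/2$. We may assume that $g$ is large enough that

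$$2^{H/2}>4g^3. \tag{23}$$

*Part 1.* Use Label Cover with $\sigma=\xi/4$. By taking disjoint copies, assume $n\ge1/\sigma$. Put $m=\lceil\sigma n\rceil\le2\sigma n<n$. By lemma 8.1, value $1$ gives regret at least $(1-2\sigma)/(1+2\sigma)\ge1-\xi$. Value at most $\sigma$ gives regret at most $2g^22^{-H}\le2^{-H/2}\le2^{-N^{1-\xi}}$.

*Part 2.* Take a formula with $h$ clauses, each with three literal positions. Let $U$ contain three copies of each clause, so that $n=3h$. Let $V$ be the set of variables that occur. Join each clause copy to the variable in each of its three positions.

A left label is one of the seven truth patterns for the positions that are not all false. A right label is a truth value. The map $f_e$ returns the value of the variable required by the pattern at that position.

A satisfiable formula has value $1$. For an unsatisfiable formula, every right labelling falsifies some clause, and each of its three copies has a violated edge. There are $3n$ edges, so the value is at most $(n-1)/n$.

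Take $m=n-1$. By lemma 8.1, regret is at least $1/(2g)$ in the satisfiable case and at most $2g^2/M$ otherwise. The ratio of these bounds is $M/(4g^3)$, which exceeds $2^{N^{1-\xi}}$ by (23). The family $R$ has $8n+4|V|+1=O(h)$ objectives, and $S$ has fewer. The proposed algorithm would therefore decide satisfiability in time $2^{o(h)}$.

*Part 3.* Use the instance from part 2 with $M=g^{c'}$, where $c'=\lceil17/\xi\rceil$. Then $M^\xi>64g^{10}$, so

$$\nu^{-(1-\xi)}\le16g^7M^{1-\xi}<M/(4g^3).$$

The approximation again separates the two cases. □

Part 2 matches the dependence on $k$ in theorem 7.4. Part 3 shows that the exponent in the polynomial-time factor $1/\nu$ of section 7.1 is optimal unless $\mathrm P=\mathrm{NP}$. In the Euclidean case, all three statements apply to the truncated Hausdorff distance between two cones given by generators.

**Corollary 8.3 (No efficient complete comparison).** *Fix $0<\xi<1$. Let $d$ be any function of the environment and the two families such that*

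$$2^{-N^{1-\xi}}\operatorname{Reg}(R,S)\le d(R,S)\le2^{N^{1-\xi}}\operatorname{Reg}(R,S).$$

*Evaluating $d$ within a constant factor is NP-hard. Under ETH, it cannot be done in time $2^{o(k)}\operatorname{poly}(N)$.*

*Proof.* After rescaling, such an evaluation is an $O(2^{2N^{1-\xi}})$-approximation of regret. For large $N$, this factor is at most $2^{N^{1-\xi/2}}$. The reduction from satisfiability in part 2 of theorem 8.2, applied with $\xi/2$, gives both conclusions. □

## 9 Limitations and Open Problems

### 9.1 Limitations

The results concern expected returns in a known finite environment. Completeness of a symmetric distance must refer to two-sided regret, and one-sided completeness needs a directed distance such as that of theorem 5.5.

The saturated metric is not always smaller than Pareto-STARC. Proposition 4.1 shows that a distance protecting every objective must sometimes be much larger. Theorem 7.4 approximates regret to any relative accuracy, but it determines $d_{\rm sat}$ only within a factor $2/(1-\epsilon)$.

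### 9.2 Open problems

**Open Problem 9.1 (Relative error for the saturated metric).** Can $d_{\rm sat}$ itself be computed to relative error $\epsilon$ in time $(2/\epsilon)^{O(k)}\operatorname{poly}(N)$?

**Open Problem 9.2 (Fixed pointedness).** The hard instances have pointedness tending to zero. For fixed $\nu$, what is the best polynomial-time approximation factor for range-norm regret on $\mathcal P_\nu$?

## Conclusion

Soundness, completeness, and bilipschitz uniqueness extend from scalar STARC to Pareto comparison of arbitrary finite reward families, with constants independent of the environment. The extension requires comparing all nonnegative combinations of the objectives. That comparison takes time polynomial in the size of the environment and single-exponential in the number of objectives. Under ETH, no sound and complete distance with universal constants avoids the exponential cost.

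## References

Sanjeev Arora, Carsten Lund, Rajeev Motwani, Madhu Sudan, and Mario Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

Giovanni Barbarino, Nicolas Gillis, and David Sossa. Computing cone-constrained singular values of matrices. *arXiv:2504.04069*, 2025.

Mihir Bellare and Phillip Rogaway. The complexity of approximating a nonlinear program. *Mathematical Programming*, 69, 1995.

Daniel Dadush. A deterministic polynomial space construction for eps-nets under any norm. *arXiv:1311.6671*, 2013.

Welington de Oliveira, Valentina Sessa, and David Sossa. Measuring dissimilarity between convex cones by means of max-min angles. *arXiv:2511.10483*, 2025.

Juan Dubra, Fabio Maccheroni, and Efe A. Ok. Expected utility theory without the completeness axiom. *Journal of Economic Theory*, 115(1), 2004.

Robert M. Freund and James B. Orlin. On the complexity of four polyhedral set containment problems. *Mathematical Programming*, 33, 1985.

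Adam Gleave, Michael Dennis, Shane Legg, Stuart Russell, and Jan Leike. Quantifying differences in reward functions. In *International Conference on Learning Representations*, 2021.

Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

Alfredo Iusem and Alberto Seeger. Axiomatization of the index of pointedness for closed convex cones. *Computational and Applied Mathematics*, 24(2), 2005.

Alfredo Iusem and Alberto Seeger. Distances between closed convex cones: Old and new results. *Journal of Convex Analysis*, 17, 2010.

Tosio Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

Stefan König. Computational aspects of the Hausdorff distance in unbounded dimension. *arXiv:1401.1434*, 2014.

M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5), 1980.

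Mikhail I. Ostrovskii. Topologies on the set of all subspaces of a Banach space and related questions of Banach space geometry. *Quaestiones Mathematicae*, 17, 1994. arXiv:math/9303202.

Janmenjaya Panda and Joar Skalse. Semantics-aware reward comparison for finite multi-objective reinforcement learning. Research snapshot, 5 September 2026.

Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

Ran Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

Joar Skalse, Lucy Farnik, Sumeet Ramesh Motwani, Erik Jenner, Adam Gleave, and Alessandro Abate. STARC: A general framework for quantifying differences between reward functions. In *International Conference on Learning Representations*, 2024.

David W. Walkup and Roger J.-B. Wets. Continuity of some convex-cone-valued mappings. *Proceedings of the American Mathematical Society*, 18, 1967.
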